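# From Investments to States and Outcomes: Limits of Learning Against a Time-Varying Welfare Benchmark

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the welfare of a truthful mechanism with a learning investor, measured against a benchmark that chooses the best investment in every round. Li, Zhang and Zheng (2025) state that a $\beta$-approximation against the best fixed investment keeps a fraction $\beta/|I|$ of this benchmark, where $I$ is the set of investments. We first show that no positive fraction can be guaranteed if an investment may make a round's expected optimal welfare negative. We then ask how far the guarantee can be improved on *loss-free* instances, where this never happens.

With $d$ states and $m$ outcomes, $|I|$ can be replaced by a factor that does not depend on $I$. For fixed $d\ge2$, the best such factor lies between $\Omega((m/\log m)^{(d^2+3d-2)/2})$ and $O(m^{d^2})$. Its exponent is therefore quadratic in the number of states, and equals $4$ for two states. For $d\ge 2m$, the factor is $\Theta(d2^m)$. It falls to $(1-o(1))m^d$ for fixed $d$ if the state distribution is constant over time, and to exactly $dm$ if optimal welfare is nonnegative state by state. The lower bounds hold for every $\beta\in(0,1]$ and every no-regret learner, over sufficiently long horizons.

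## 1 Introduction

Bidders often pay to change their values before a mechanism is run. The Vickrey–Clarke–Groves (VCG) mechanism gives a single investor efficient incentives to do so (Rogerson, 1992), and Akbarpour et al. (2023) characterize the approximation algorithms whose guarantees survive such investment. Li, Zhang and Zheng (2025), henceforth LZZ, extend these guarantees to an investor who learns in a changing environment. Against the best fixed investment, the ratio $\beta$ is preserved up to the investor's regret.

LZZ also consider a benchmark that changes its investment every round. For it they give a guarantee of $\beta/|I|$, together with an instance on which exact allocation obtains only $1/|I|$.

Two issues remain. First, the proof of the guarantee needs a sign condition that costly investments can violate. Second, their hard instance has as many states as investments. In their model the states and outcomes are fixed in advance, while $I$ can be any finite set. If $I$ is a fine discretization of a continuous technology, then $\beta/|I|$ says almost nothing, and their hard instance does not rule out something much better.

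We therefore ask: *for given numbers of states and outcomes, what fraction of the time-varying benchmark can be guaranteed, however many investments there are?*

One might expect to need one investment for each state and outcome, or at worst one for each plan that assigns an outcome to every state. Each guess is right in a special case. In general, the loss is much larger than the number of plans.

### 1.1 An Example

There is one bidder, and she receives an item for free. This is the VCG mechanism, so $\beta=1$. There are two states and two investments.

| Investment | Cost | Value in state 1 | Value in state 2 |
|---|---|---|---|
| Stay out | 0 | 0 | 0 |
| Invest | 1 | 2 | 0 |

In each round, let the state distribution be a point mass selected by an independent fair coin. Investing yields welfare $+1$ or $-1$, so every learner has expected welfare $0$. The benchmark invests only in state 1 and has expected welfare $T/2$ over $T$ rounds. Hence, for every $\rho>0$, there is a sequence on which the learner falls at least $\rho T/2$ short of $\rho$ times the benchmark. The EXP3 algorithm has regret $O(\sqrt T)$ on every sequence, so regret cannot cover this shortfall.

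Thus the $\beta/|I|$ guarantee (LZZ, Proposition 3.6) needs an additional assumption. Its proof bounds a maximum of welfares by their sum, which is valid when the welfares are nonnegative. We call such instances *loss-free*.

LZZ normalize utilities to $[0,1]$ when they introduce no-regret algorithms. Shifting utilities preserves regret but not welfare ratios, and their knapsack example has an investment with negative utility, so we do not read this as a restriction. If it is imposed as one and payments are nonnegative, then welfare is nonnegative in every state. In that case their guarantee holds, and so does the upper bound in the last row of the table below.

### 1.2 Summary of Main Results

The *loss factor* of a class of instances is the smallest $K$ for which $\beta/K$ is a valid guarantee. With $d\ge2$ states and $m\ge2$ outcomes, we obtain the following for every $\beta\in(0,1]$.

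| Instances | Loss factor |
|---|---|
| Unrestricted | infinite |
| Loss-free, $d$ fixed | between $\Omega\big((m/\log m)^{(d^2+3d-2)/2}\big)$ and $O(m^{d^2})$ |
| Loss-free, $d\ge 2m$ | $\Theta(d2^m)$ |
| Loss-free, constant state distribution, $d$ fixed | $(1-o(1))m^d$ |
| Loss-free in every state | exactly $dm$ |

The second row is our main result. With two states there are $m^2$ plans, yet the loss factor is $m^4$ up to logarithmic factors. About $\sqrt m$ states already make it exponential in $m$.

The lower bounds use a simple market. The investor has unit demand and takes her favorite item from a stock that changes over time, while two other bidders compete for a separate item. The same instances show that $\beta/|I|$ is exactly optimal on loss-free instances for every $|I|$ from 2 up to our lower bounds. The instance of LZZ shows this for $\beta=1$ and $|I|\le d$.

### 1.3 Related Literature

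Investment incentives under efficient mechanisms are studied by Rogerson (1992) and Bergemann and Välimäki (2002), and under approximation algorithms by Akbarpour et al. (2023). The closest work is LZZ, whose model and benchmark we use. We know of no other bounds for this benchmark in their model. Work on nonstationary bandits, such as Besbes, Gur and Zeevi (2014), competes with time-varying benchmarks by limiting how much the environment changes. We impose no such limit.

The ratio of the two benchmarks is closely related to the *total sensitivity* of Langberg and Schulman (2010). Our upper bound projects points onto hyperplanes that nearly contain them, an idea used for sensitivity bounds by Varadarajan and Xiao (2012). They also show that total sensitivity is unbounded even for fitting two lines in the plane. We obtain a finite polynomial bound from an order relation among the hyperplanes, which comes from maximizing over feasible outcomes.

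We borrow three further devices. The rank bound in the appendix is the barycentric spanner argument of Awerbuch and Kleinberg (2008). Certifying that two strings differ by naming a bit is the standard nondeterministic protocol for non-equality (Kushilevitz and Nisan, 1997). Balancing rare events against large payoffs is familiar from revenue lower bounds, such as those of Hart and Nisan (2019).

## 2 Model

### 2.1 Allocation and Approximation Algorithm

There are finitely many bidders and a set $O$ of $m\ge2$ outcomes. An **allocation instance** $(v,A)$ gives each bidder a nonnegative value for each outcome and specifies a nonempty set $A$ of feasible outcome profiles. An **allocation problem** is a collection of instances whose value profiles form a product set.

Let $W^*(v,A)$ be the largest feasible total value, and let $W_x(v,A)$ be the total value under algorithm $x$. The algorithm is a **$\beta$-approximation for allocation** if $W_x\ge\beta W^*$ on every instance. A mechanism adds payments to $x$, and it is **truthful** if reporting true values is a dominant strategy.

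A change in a bidder's values *confirms* her outcome if it raises the value of that outcome at least as much as the value of any other. An algorithm is **XCONE** if confirming changes never lower total value, measured at the original values (Akbarpour et al., 2023).

### 2.2 Dynamic Learning Environment

Fix a set $S$ of $d$ states and one bidder, the investor. An **investment** $i$ has a cost $c_i$ and gives her value $\nu_i(s,o)\ge0$ for outcome $o$ in state $s$.

A **dynamic investment instance** consists of a horizon $T$ and a finite set $I$ of investments, at least one of which has cost zero. For each round $t$, it also specifies a state distribution $g^{(t)}$ and, for each state, the other bidders' values and the feasible allocations.

In each round a learning algorithm $\mathcal L$ picks an investment using only past utilities. The state is drawn, the truthful mechanism is run, and the investor receives her value minus her payment and her cost. Let $\widetilde W_x(\mathcal L)$ be the expected total welfare, net of costs. The **regret** $\mathrm{Reg}(\mathcal L)$ is the expected difference between the total utility of the best fixed investment in hindsight and her actual total utility. For utilities in a fixed bounded interval, EXP3 has regret $O(\sqrt{T|I|\log|I|})$ (Auer et al., 2002).

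Let $W_t(s,i)$ be the optimal welfare in round $t$ and state $s$ under investment $i$, net of $c_i$. Let $W_t(i)$ be its expectation under $g^{(t)}$. The two benchmarks are
$$\mathrm{Fix}=\max_{i\in I}\sum_t W_t(i),\qquad \mathrm{Dyn}=\sum_t\max_{i\in I}W_t(i).$$
The algorithm is a **$\beta$-approximation for dynamic investment** if $\widetilde W_x(\mathcal L)\ge\beta\,\mathrm{Fix}-\mathrm{Reg}(\mathcal L)$ for every instance and every learner.

### 2.3 The Loss Factor

An instance is **loss-free** if $W_t(i)\ge0$ for all $t$ and $i$. It is **statewise loss-free** if $W_t(s,i)\ge0$ for all $t$, all $i$ and all $s$ in the support of $g^{(t)}$. It is **stationary** if $g^{(t)}$ does not depend on $t$; other bidders' values and the feasible allocations may still change.

Fix $\beta\in(0,1]$. The **loss factor** of a class of instances is the infimum of all $K>0$ such that
$$\widetilde W_x(\mathcal L)\ \ge\ \frac{\beta}{K}\,\mathrm{Dyn}-\mathrm{Reg}(\mathcal L)\tag{1}$$
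holds for every allocation problem, every truthful $\beta$-approximation for dynamic investment, every instance in the class and every learner. We write $K(d,m)$ for the loss factor of loss-free instances. None of our bounds depends on $\beta$, so we omit it from the notation.

If $\mathrm{Dyn}\le\Gamma\cdot\mathrm{Fix}$ throughout a class, then its loss factor is at most $\Gamma$. Below, inequalities between vectors are coordinatewise, and $e_s$ is the $s$-th unit vector.

## 3 Main Results

We prove the lower bound of the following theorem in Section 3.1 and the upper bound in Section 3.2. Section 3.3 treats the other classes.

**Theorem 3.1.** *Let $d\ge2$ and $D=(d^2+3d-2)/2$. For every $m\ge2$,*
$$K(d,m)\le(2d)^{O(d^2)}\,m^{d^2}.$$
*For every integer $q\ge2$ with $2Dq\lceil\log_2q\rceil\le m$,*
$$K(d,m)\ge q^{D}.$$

**Corollary 3.2.** *For fixed $d\ge2$, $K(d,m)$ is $\Omega((m/\log m)^D)$ and $O(m^{d^2})$. In particular, $K(2,m)=m^{4-o(1)}$. Moreover, $K(d,m)=2^{o(m)}$ if $d=o(\sqrt{m/\log m})$, whereas $K(d,m)\ge2^{\Omega(m)}$ if $d\ge\sqrt m$.*

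For the first claim, take $q=\lfloor m/(2D\lceil\log_2m\rceil)\rfloor$. For the last, take $q=2$ and give positive probability to only $\lfloor\sqrt m/3\rfloor$ states.

### 3.1 The Lower Bound

We first reduce the problem to building a matrix. A **system** of size $n$ has $n$ rows and $n$ columns. Row $r$ consists of a nonzero weight vector $\alpha_r\in\mathbb R^d_{\ge0}$ and, for each state $s$, a nonempty set $A_{r,s}\subseteq O$ of *offered* outcomes. Column $i$ assigns a real *score* $f_{i,s}(o)$ to each state and outcome. The matrix of the system is
$$M_{r,i}=\sum_{s}\alpha_{r,s}\max_{o\in A_{r,s}}f_{i,s}(o).$$
The system is **triangular** if $M\ge0$, every $M_{i,i}$ is positive, and $M_{r,i}=0$ whenever $r<i$.

**Lemma 3.3.** *Suppose there is a triangular system of size $n\ge2$. For every $\beta\in(0,1]$, there is a truthful mechanism that is XCONE, is a $\beta$-approximation for both allocation and dynamic investment, and has the following property.*

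*For every $\rho>\beta/n$, there are $n$ investments and a constant $\kappa>0$ such that, for every $T$ and every learner, some loss-free instance with these investments satisfies*
$$\widetilde W_x(\mathcal L)\le\rho\,\mathrm{Dyn}-\kappa T.$$
*Its state distributions are multiples of the vectors $\alpha_r$. In particular, $K(d,m)\ge n$.*

*Proof.* The investor receives her favorite offered outcome for free, with ties broken in a fixed order. Two other bidders, with values $v_1$ and $v_2$, compete for a separate item; two elements of $O$ represent winning and losing for them. Bidder 1 wins if and only if $v_1\ge\beta v_2$, and the winner pays the threshold price. This mechanism is truthful and a $\beta$-approximation for allocation. Confirming changes leave the allocation unchanged, so it is XCONE.

On any instance, let $U$ be the investor's largest expected total utility from a fixed investment. The zero-cost investment shows that $U\ge0$. Let $B$ be the expected total optimal welfare from the separate item. Then $\mathrm{Fix}=U+B$, and
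$$\widetilde W_x(\mathcal L)\ge U-\mathrm{Reg}(\mathcal L)+\beta B\ge\beta\,\mathrm{Fix}-\mathrm{Reg}(\mathcal L).$$

We now build the instance. Rescale each $\alpha_r$ to sum to one, which preserves triangularity. For small $\lambda>0$, let $\pi_r\propto\lambda^r$ be a distribution on rows, and put $\sigma_i=1/\sum_r\pi_rM_{r,i}$.

Investment 1 has zero values and zero cost. Investment $i\ge2$ has values $\sigma_if_{i,s}(o)+C$ and cost $C+1$, where $C\ge0$ is large enough to make all values nonnegative. A round of type $r$ has state distribution $\alpha_r$, offers the sets $A_{r,s}$, and has $(v_1,v_2)=(\beta,1)$.

In such a round, investment $i\ge2$ has expected utility $\sigma_iM_{r,i}-1$ and optimal welfare $\sigma_iM_{r,i}\ge0$. Investment 1 has utility $0$ and optimal welfare $1$. Every sequence of types is therefore loss-free.

Draw the types independently from $\pi$. Every investment has mean utility zero, and the learner's choice is independent of the current type. Hence the mean of $\widetilde W_x(\mathcal L)$ is $\beta T$. Using investment $r$ in rounds of type $r$ gives
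$$\frac{\mathbf E[\mathrm{Dyn}]}{T}\ \ge\ \pi_1+\sum_{i\ge2}\frac{\pi_iM_{i,i}}{\sum_{r\ge i}\pi_rM_{r,i}},$$
and the right side tends to $n$ as $\lambda\to0$. For small $\lambda$, the mean of $\rho\,\mathrm{Dyn}-\widetilde W_x(\mathcal L)$ is thus at least $\kappa T$ for some $\kappa>0$. Some sequence attains at least the mean.

Utilities are bounded independently of $T$, so EXP3 has regret $O(\sqrt T)$ on all these sequences. Therefore (1) fails for every $K<n$ once $T$ is large. ∎

Principal submatrices of a triangular system are triangular. So the lemma also applies to every size between 2 and $n$, which gives the optimality of $\beta/|I|$ claimed in Section 1.2.

Our first system compares two strings. It starts from one unit of welfare, and the state at the first differing digit removes that unit. Throughout, let $Q=\{0,\dots,q-1\}$ and $\Lambda=\lceil\log_2q\rceil$, and let $\mathrm{bit}_b(a)$ be the $b$-th binary digit of $a\in Q$, for $1\le b\le\Lambda$.

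**Lemma 3.4.** *There is a system of size $q^d$ that uses $q+2(d-1)\Lambda$ outcomes, has all weights equal to one, and has the identity as its matrix.*

*Proof.* Index rows and columns by $Q^d$. The outcomes are the digits $a\in Q$ and the triples $(k,b,\tau)$ with $1\le k<d$, $1\le b\le\Lambda$ and $\tau\in\{0,1\}$. Set
$$A_{r,s}=\{r_s\}\cup\{(k,b,\mathrm{bit}_b(r_k)):k<s,\ b\le\Lambda\},$$
$$f_{i,s}(a)=\tfrac1d-\mathbb 1[a\ne i_s],\qquad f_{i,s}(k,b,\tau)=\tfrac1d-\mathbb 1[\tau=\mathrm{bit}_b(i_k)].$$
The best offered score in state $s$ is $\frac1d-1$ if $s$ is the first position at which $r$ and $i$ differ. Otherwise it is $\frac1d$. Summing over states gives $\mathbb 1[r=i]$. ∎

To go beyond $m^d$, we encode further digits in the weights. These digits come in $d-1$ levels. Level $l$ has $l+1$ digits, which determine a linear equation satisfied by the row's weights. When a row first differs from a column at level $l$, each of the first $l+1$ states reveals one digit of that level. The best offered scores then reproduce an equation of the row, and welfare cancels exactly. The same states serve every level, because we give higher scores to outcomes that certify an earlier difference.

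*Proof of the lower bound in Theorem 3.1.* Let
$$P=\{(l,k):1\le l\le d-1,\ 1\le k\le l+1\}$$
be the set of *positions*, ordered lexicographically. Then $|P|=D-d$.

We use a scale $\theta_l$ for each level, two scales $\xi_p,\mu_p$ for each position, and a final scale $\delta$. They are the successive powers $\varepsilon,\varepsilon^2,\dots$, assigned in the order
$$\theta_1,\ \xi_{1,1},\ \mu_{1,1},\ \xi_{1,2},\ \mu_{1,2},\ \theta_2,\ \xi_{2,1},\ \mu_{2,1},\ \dots,\ \xi_{d-1,d},\ \mu_{d-1,d},\ \delta.$$
Asymptotic notation in this proof refers to $\varepsilon\to0$ with $d$ and $q$ fixed. We make finitely many comparisons, so one small $\varepsilon$ satisfies them all.

**Step 1: weights and equations.** Let $u_l=e_1+\dots+e_l-l\,e_{l+1}$. For a string $r\in\{-1,0,\dots,q-1\}^P$, define
$$H_l(r)=\theta_lu_l-\sum_{k\le l+1}\xi_{l,k}\,r_{l,k}\,e_k,\qquad w(r)=\sum_{l=1}^{d-1}H_l(r).$$
Let $\alpha(r)$ have first coordinate 1 and be orthogonal to every $H_l(r)$. The $l$-th equation determines coordinate $l+1$. Since $H_l(r)/\theta_l\to u_l$, every coordinate of $\alpha(r)$ tends to 1. In particular, $\alpha(r)$ is positive.

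The vectors $u_1,\dots,u_l$ form a basis of the zero-sum vectors supported on the first $l+1$ coordinates. For $p=(l,k)$, we can therefore write
$$\psi_p:=e_1+\dots+e_{l+1}-(l+1)e_k=\sum_{j\le l}\gamma_{p,j}u_j.$$
Define
$$h_p(r)=\sum_{j\le l}\Big(1+\frac{\mu_p\gamma_{p,j}}{\theta_j}\Big)H_j(r)=\sum_{j\le l}H_j(r)+\mu_p\big(\psi_p+o(1)\big).\tag{2}$$
Then $\langle\alpha(r),h_p(r)\rangle=0$ exactly. Coordinate $s$ of $h_p(r)$ is zero if $s>l+1$. Otherwise it depends only on the digits of $r$ at positions $(j,s)$ with $j\le l$.

**Step 2: outcomes and scores.** Rows are pairs $(r,r')\in Q^P\times Q^d$, and columns are pairs $(i,i')$ of the same form. Both are ordered lexicographically. Row $(r,r')$ has weights $\alpha(r)$. There are two kinds of outcomes.

The *base outcomes* are those of Lemma 3.4. In state $s$, the row offers the set $A_{r',s}$ from that lemma. The column gives base outcome $o$ the score
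$$w(i)_s+\delta\,f_{i',s}(o)/\alpha(i)_s.$$

The *certificates* are the tuples $(p,a,b,\tau)$ with $p\in P$, $a\in Q$, $1\le b\le\Lambda$ and $\tau\in\{0,1\}$. In state $s$, the row offers
$$(p,\ r_{l,s},\ b,\ \mathrm{bit}_b(r_p))\qquad\text{for all }p=(l,k)\in P\text{ and }b\le\Lambda,$$
where $r_{l,s}$ is read as $0$ if $s>l+1$.

A certificate $(p,a,b,\tau)$ with $p=(l,k)$ is *active* for the column in state $s$ if $\tau\ne\mathrm{bit}_b(i_p)$ and, when $s<k$, also $a=i_{l,s}$. The scores in state $s$ are as follows.

- An inactive certificate has score $w(i)_s-1$.
- An active certificate with $s>l+1$ has score $0$.
- An active certificate with $s\le l+1$ has score $h_p(\tilde\imath)_s$. Here $\tilde\imath$ is $i$ with digit $(l,s)$ replaced by $a$ if $s\ne k$, and by $\min\{a,i_p-1\}$ if $s=k$.

The number of outcomes is $2(D-d)q\Lambda+q+2(d-1)\Lambda\le2Dq\Lambda\le m$. Any remaining outcomes are never offered.

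**Step 3: earlier certificates score higher.** Define the *excess* of an outcome in state $s$ as its score minus $w(i)_s$. Base outcomes have excess $O(\delta)$, and inactive certificates have excess $-1$.

Consider an active certificate at $p=(l,k)$. If $s\le l+1$, then (2) and the estimate $H_j(i)=o(\mu_p)$ for $j>l$ show that its excess is
$$\xi_{l,s}\,(i_{l,s}-\tilde\imath_{l,s})+\mu_p(\psi_{p,s}+o(1)).$$
The first term is zero for $s<k$, lies in $[\xi_p,q\xi_p]$ for $s=k$, and is $o(\mu_p)$ for $s>k$. If $s>l+1$, the excess is $-w(i)_s$. In summary,
$$\text{excess}=\begin{cases}\Theta(\xi_p)&\text{if }s=k,\\ (1+o(1))\,\mu_p&\text{if }s\le l+1,\ s\ne k,\\ (s-1+o(1))\,\theta_{s-1}&\text{if }s>l+1.\end{cases}$$
These quantities are positive and of larger order than $\delta$. So active certificates beat base outcomes, and base outcomes beat inactive certificates.

Now let $p=(l,k)$ precede $p'=(l',k')$. We claim that in any state $s$, an active certificate at $p$ scores at least as much as an active certificate at $p'$. There are three cases.

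- If $s\le l+1$, the first excess is at least $\mu_p/2$ and the second is $O(\xi_{p'})=o(\mu_p)$.
- If $l+1<s\le l'+1$, the first is at least $\theta_{l'}/2$ and the second is $O(\xi_{p'})=o(\theta_{l'})$.
- If $s>l'+1$, both scores are zero.

**Step 4: the matrix.** Suppose $r=i$. Then no offered certificate is active. By Lemma 3.4, the entry is
$$\langle\alpha(i),w(i)\rangle+\delta\,\mathbb 1[r'=i']=\delta\,\mathbb 1[r'=i'].$$

Suppose instead that $r$ and $i$ first differ at $p=(l,k)$. No offered certificate at an earlier position is active. In every state some offered certificate at $p$ is active, because $r_p\ne i_p$ and $r_{l,s}=i_{l,s}$ for $s<k$.

Let $\hat r$ be $r$ with digit $p$ replaced by $\min\{r_p,i_p-1\}$. For $s\le l+1$, the string $\tilde\imath$ of such a certificate agrees with $\hat r$ at all positions $(j,s)$ with $j\le l$. Its score is therefore $h_p(\hat r)_s$. This also holds for $s>l+1$, where both are zero. By Step 3, the entry is $\langle\alpha(r),h_p(\hat r)\rangle$.

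If $r_p<i_p$, then $\hat r=r$ and the entry is zero. If $r_p>i_p$, then
$$h_p(\hat r)-h_p(r)=(1+o(1))\,\xi_p\,(r_p-\hat r_p)\,e_k\ge0,$$
so the entry is nonnegative. The system is thus triangular of size $q^D$, and Lemma 3.3 completes the proof. ∎

### 3.2 The Upper Bound

We first remove the other bidders. Let $A_{t,s}$ be the set of outcomes that the investor receives in some feasible allocation in round $t$ and state $s$. Put
$$f_{i,s}(o)=\nu_i(s,o)-c_i,\qquad U_{t,i}=\sum_sg^{(t)}_s\max_{o\in A_{t,s}}f_{i,s}(o),$$
$$\|U\|=\max_i\sum_t|U_{t,i}|,\qquad\Delta=\sum_t\max_iU_{t,i}.$$

**Lemma 3.5.** *On a loss-free instance, $\|U\|\le2\,\mathrm{Fix}$ and $\mathrm{Dyn}\le\mathrm{Fix}+\Delta$.*

*Proof.* Let $B_t\ge0$ be the expected maximum feasible total value of the other bidders in round $t$. Then $U_{t,i}\le W_t(i)\le U_{t,i}+B_t$. The zero-cost investment has $W_t(i)\ge B_t$, so $\sum_tB_t\le\mathrm{Fix}$. This gives the second claim. Since $W_t(i)\ge0$, we have $|U_{t,i}|\le W_t(i)+B_t$, which gives the first. ∎

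If $\Delta$ is much larger than $\|U\|$, then many rounds each have an investment that does well in that round and scores almost zero in the others. The state distributions of the other rounds must then lie near at most $m^d$ hyperplanes. We pass to the most popular hyperplane and repeat, losing a factor $m^d$ per dimension.

The difficulty is that moving points onto one hyperplane can create large errors for another. The next lemma controls these errors by a single vector $z$, which is initially zero. We write $w^+$ and $w^-$ for the positive and negative parts of $w$, and set
$$\eta_d=\frac1{36^d(d!)^2},\qquad C_1=1,\qquad C_d=2d^{3d+1}C_{d-1}.$$

**Lemma 3.6.** *Let $d,R\ge1$, let $J$ be finite, and let $z\in\mathbb R^d_{\ge0}$. For $j\in J$, let $a_j\in\mathbb R^d_{\ge0}$, $w_j\in\mathbb R^d$ and $p_j=\langle w_j^+,a_j\rangle$. For distinct $j,i\in J$, let $h_{ji}\in\mathbb R^d$. Suppose that, for all these indices:*

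*(a) $\langle w_j,a_j\rangle\ge1$ and $p_jz\le a_j$;*

*(b) $h_{ji}\ge w_i$, and for each $i$ the vectors $h_{ji}$ take at most $R$ values;*

*(c) $|\langle h_{ji},a_j\rangle|\le\eta_d\,(1+\langle h_{ji}-w_i,z\rangle)$.*

*Then $|J|\le C_dR^{d-1}$.*

*Proof.* We use induction on $d$. By (a), $p_j\ge1$ and $\langle w_j^-,a_j\rangle\le p_j$. Hence $\langle w_j^+,z\rangle$ and $\langle w_j^-,z\rangle$ both lie in $[0,1]$, and $|\langle w_j,z\rangle|\le1$.

**Step 1: moving to a hyperplane.** Each $j$ has a coordinate $s$ with $w_{j,s}a_{j,s}\ge p_j/d$. Fix a coordinate $s$ that works for a set $J_1$ of at least $|J|/d$ indices. If $|J_1|\le1$, then $|J|\le d\le C_d$ and we are done.

Otherwise, let $i^*\in J_1$ maximize $w_{i,s}$, and put $y=z+(2/w_{i^*,s})e_s$. For $j\in J_1$ we have $0<w_{j,s}\le w_{i^*,s}$, so
$$|\langle w_j,y\rangle|\le3,\qquad p_jy\le3d\,a_j,\qquad\langle w_{i^*},y\rangle\ge1.\tag{3}$$

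By (b), there is a set $J_2\subseteq J_1\setminus\{i^*\}$ of size at least $|J|/(2dR)$ on which $h_{ji^*}$ equals a single vector $h$. Since $h\ge w_{i^*}$ and $y\ge z$,
$$\langle h,y\rangle\ge1+\langle h-w_{i^*},z\rangle.$$
For $j\in J_2$, define
$$\lambda_j=\frac{\langle h,a_j\rangle}{\langle h,y\rangle},\qquad b_j=2(a_j-\lambda_jy).$$
Condition (c) gives $|\lambda_j|\le\eta_d\le1/(6d)$. Together with (3), this yields
$$a_j\le b_j\le3a_j,\qquad\langle w_j,b_j\rangle\ge1,\qquad\langle h,b_j\rangle=0.\tag{4}$$
If $d=1$, then $h$ and $b_j$ are positive numbers, which contradicts (4). This proves the base case.

**Step 2: new coordinates.** Let $d\ge2$. The cone $\{b\ge0:\langle h,b\rangle=0\}$ has dimension at most $d-1$, since $h\ne0$. It is generated by at most $d^2$ vectors: the $e_k$ with $h_k=0$, and the $e_k/h_k+e_{k'}/|h_{k'}|$ with $h_k>0>h_{k'}$.

By Carathéodory's theorem for cones, $b_j=Ga_j'$, where $a_j'\in\mathbb R^{d-1}_{\ge0}$ and the $d-1$ columns of $G$ are generators, possibly repeated. For each coordinate $k$, choose a column $\phi(k)$ with
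$$G_{k,\phi(k)}\,a'_{j,\phi(k)}\ge b_{j,k}/d.$$
There are at most $d^{3d}$ possible pairs $(G,\phi)$. Fix one that is shared by a set $J_3$ of at least $|J_2|/d^{3d}$ indices. On $J_3$, define
$$w_j'=G^\top w_j,\qquad h_{ji}'=G^\top h_{ji},\qquad z'_l=\min_{j\in J_3}\frac{a'_{j,l}}{3p_j}\quad(1\le l\le d-1).$$

**Step 3: the hypotheses hold in dimension $d-1$.** Condition (b) holds because $G\ge0$. For (a), note that $\langle w'_j,a'_j\rangle=\langle w_j,b_j\rangle\ge1$. Also,
$$p_j':=\langle(w_j')^+,a_j'\rangle\le\langle w_j^+,b_j\rangle\le3p_j,$$
so $p_j'z'\le a_j'$.

For (c), the choice of $\phi$ together with (3) and (4) gives
$$(Gz')_k\ge G_{k,\phi(k)}z'_{\phi(k)}\ge\min_{j\in J_3}\frac{b_{j,k}}{3d\,p_j}\ge\frac{y_k}{9d^2}.$$
Let $v=h_{ji}-w_i\ge0$. Then
$$\begin{aligned}|\langle h'_{ji},a'_j\rangle|=|\langle h_{ji},b_j\rangle|&\le2\eta_d(1+\langle v,z\rangle)+2\eta_d(3+\langle v,y\rangle)\\&\le\eta_d\,(8+4\langle v,y\rangle)\\&\le36d^2\eta_d\,(1+\langle G^\top v,z'\rangle).\end{aligned}$$
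Since $36d^2\eta_d=\eta_{d-1}$, this is (c). By induction, $|J_3|\le C_{d-1}R^{d-2}$. Therefore $|J|\le2d^{3d+1}R\,|J_3|\le C_dR^{d-1}$. ∎

*Proof of the upper bound in Theorem 3.1.* Write $\eta=\eta_d$. We show that
$$\Delta\le(4C_d/\eta)\,m^{d^2}\,\|U\|.\tag{5}$$
This is trivial if $U=0$, so rescale the scores to make $\|U\|=1$. Let $i(t)$ maximize $U_{t,i}$, and put $\delta_t=U_{t,i(t)}$. The zero-cost investment and the normalization give $0\le\delta_t\le1$.

Sample each round $t$ independently with probability $\eta\delta_t/2$. The expected sample size is $\eta\Delta/2$. Call an ordered pair $(t,l)$ of distinct rounds *bad* if $|U_{t,i(l)}|>\eta\delta_t$. The expected number of sampled bad pairs is at most
$$\sum_l\frac{\eta\delta_l}{2}\sum_t\frac{|U_{t,i(l)}|}{2}\le\frac{\eta\Delta}{4}.$$
Delete one round from each sampled bad pair. For some sample, at least $\eta\Delta/4$ rounds remain. They all have $\delta_t>0$ and contain no bad pair.

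For each remaining round $t$, choose a plan $(o_s)_{s\in S}$ in which $o_s$ maximizes $f_{i(t),s}$ over $A_{t,s}$. One plan is shared by a set $J$ of at least $\eta\Delta/(4m^d)$ rounds. Fix that plan. For distinct $t,l\in J$, put
$$a_t=\frac{g^{(t)}}{\delta_t},\qquad w_l=\big(f_{i(l),s}(o_s)\big)_s,\qquad h_{tl}=\Big(\max_{o\in A_{t,s}}f_{i(l),s}(o)\Big)_s.$$

We have $\langle w_t,a_t\rangle=1$. Because $o_s\in A_{t,s}$, we also have $h_{tl}\ge w_l$. For fixed $l$, the vector $h_{tl}$ takes at most $m^d$ values. Finally, $|\langle h_{tl},a_t\rangle|=|U_{t,i(l)}|/\delta_t\le\eta$.

Lemma 3.6 with $z=0$ and $R=m^d$ gives $|J|\le C_dm^{d(d-1)}$, which proves (5). By Lemma 3.5,
$$\mathrm{Dyn}\le\big(1+8C_dm^{d^2}/\eta_d\big)\,\mathrm{Fix},$$
and $C_d/\eta_d=(2d)^{O(d^2)}$. ∎

### 3.3 On Many States and Restricted Environments

In three further regimes we determine the loss factor up to a constant or better. The proofs are in the appendix. When states are plentiful, each additional state adds on the order of $2^m$ to the bounds.

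**Proposition 3.7.** *For all $d$, $K(d,m)\le2d\,2^m$. If $d>m$, then $K(d,m)\ge(d-m)(2^m-1)$.*

The next result shows that the quadratic exponent requires a changing state distribution. Without one, the number of plans is the right answer.

**Proposition 3.8.** *The loss factor of stationary loss-free instances is at most $m^d$. For fixed $d$ and $m\to\infty$, it is at least $(1-o(1))m^d$.*

Both effects require an investment to lose in some states and make up for it in others. The last class excludes this. It contains every instance with free investments.

**Proposition 3.9.** *The loss factor of statewise loss-free instances is exactly $dm$.*

## 4 Conclusion and Discussion

The guarantee against the time-varying benchmark depends on how losses can be offset. If no investment makes welfare negative in any state, the loss factor is $dm$. If losses may be offset across states within a round, the factor is still finite, but its degree in $m$ is quadratic in $d$. If losses may be offset across rounds, there is no positive guarantee.

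Two questions remain open. First, our exponents $(d^2+3d-2)/2$ and $d^2$ agree for two states and are always within a factor of two, but we have not determined the exact exponent for $d\ge3$. Second, our instances use widely separated scales and so need long horizons. It would be useful to know how the loss factor depends on the horizon and on the precision of values and costs.

## A Missing Proofs in Section 3.3

*Proof of Proposition 3.7.* For the upper bound, write
$$U_{t,i}=\sum_{s\in S}\ \sum_{\emptyset\ne A\subseteq O}\Big(g_s^{(t)}\mathbb 1[A_{t,s}=A]\Big)\cdot\max_{o\in A}f_{i,s}(o).$$
Thus $U$ has rank $n\le d(2^m-1)$. If $U\neq0$, choose $n$ columns that span the largest $n$-dimensional volume. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. In each row, the maximum entry is therefore at most the sum of the absolute values of the $n$ chosen entries. Summing over rows gives $\Delta\le n\|U\|$, which also holds if $U=0$. Lemma 3.5 then gives
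$$\mathrm{Dyn}\le(1+2n)\,\mathrm{Fix}\le2d\,2^m\,\mathrm{Fix}.$$

For the lower bound, let $O=\{1,\dots,m\}$. We use one *test state* for each $k\in O$, and $d-m$ *label states*. Rows and columns are pairs consisting of a nonempty subset of $O$ and a label state.

Row $(A,b)$ puts weight one on each test state $k\in A$, where it offers $A\cap\{1,\dots,k\}$. It also puts weight one on label state $b$, where it offers $A$. Every other state has weight zero and offers $O$. Column $(B,b')$ has scores
$$f_k(o)=-\mathbb 1[k\notin B]\,\mathbb 1[o\in B\cup\{k\}]\quad\text{in test state }k,$$
$$f_j(o)=1-\mathbb 1[j\ne b']\,\mathbb 1[o\in B]\quad\text{in label state }j.$$

A test state $k\in A$ contributes $-1$ if $k$ is the least element of $A\setminus B$, and $0$ otherwise. The entry is therefore
$$-\mathbb 1[A\not\subseteq B]+1-\mathbb 1[b\ne b']\,\mathbb 1[A\subseteq B]=\mathbb 1[A\subseteq B]\,\mathbb 1[b=b'].$$
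Order the pairs by nonincreasing cardinality of the set. The system is then triangular of size $(d-m)(2^m-1)$, and Lemma 3.3 applies. ∎

*Proof of Proposition 3.8.* Let $g$ be the common state distribution. For each plan $(o_s)_s\in O^S$, select an investment that maximizes $\sum_sg_sf_{i,s}(o_s)$. Let $I'$ be the set of selected investments, so $|I'|\le m^d$.

In any round, take an optimal investment and its optimal allocations. These allocations determine a plan for the investor. Keeping the allocations and switching to the investment selected for that plan cannot lower expected welfare. Hence
$$\max_{i\in I}W_t(i)=\max_{i\in I'}W_t(i)\le\sum_{i\in I'}W_t(i),$$
where the inequality uses loss-freeness. Summing over rounds gives $\mathrm{Dyn}\le m^d\,\mathrm{Fix}$.

For the lower bound, apply Lemma 3.4 with $q=m-2(d-1)\lceil\log_2m\rceil$, for $m$ large enough that $q\ge2$. All rows have the same weights, so the instances of Lemma 3.3 are stationary. The system has size $q^d=(1-o(1))m^d$. ∎

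*Proof of Proposition 3.9.* Let $i(s,o)$ maximize $f_{i,s}(o)$ over $I$. Fix a round $t$, an investment $i$, and a state $s$ in the support of $g^{(t)}$. If the optimal allocation gives the investor outcome $o$, then
$$W_t(s,i)\le W_t(s,i(s,o))\le\sum_{s',o'}W_t(s,i(s',o')),$$
because all the terms are nonnegative. Taking expectations, maximizing over $i$ and summing over rounds gives $\mathrm{Dyn}\le dm\,\mathrm{Fix}$.

For the lower bound, index rows and columns by $S\times O$. Row $(s,o)$ has weight vector $e_s$ and offers only $o$. Column $(s,o)$ has score one for outcome $o$ in state $s$, and score zero elsewhere. The matrix is the identity of size $dm$. The instances of Lemma 3.3 are loss-free and have point-mass state distributions, so they are statewise loss-free. ∎
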